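# The Strength of Aggregated Formulations for Minimum Connectivity Interdiction on Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Relaxations with one averaged constraint per node pair are described by a random walk of two tokens.
- For bounded degree, the largest values that the two known relaxations of this kind can take are found up to constant factors.
- Filtering out inessential neighbors raises this largest value by a factor of up to order $\sqrt n$.
- On other networks, the same filtering turns an almost exact bound into an almost trivial one.

## Abstract

In the minimum connectivity interdiction problem, $k$ of the $n$ nodes of a graph are deleted so that few pairs of nodes remain connected. Two known formulations need only one constraint per pair. The benchmark **B** averages connectivity variables over all neighbors of a node, and Pavlikov's formulation **P1** averages them over the essential neighbors only. We ask how large their linear programming bounds can ever be. For a fixed degree bound $\Delta\ge 33$ and $k$ at most a small constant times $n$, the maximum over all networks and node numberings is $\Theta(n^2/k)$ for **B** and $\Theta(\min\{n^2,n^3/k^2\})$ for **P1**. The path formulation, in contrast, can give $\Omega(n^2)$ for budgets up to order $n/\log n$. We also disprove the statement that **P1** is always at least as strong as **B**. For any fixed $k$ and $\varepsilon>0$, there are numbered networks of bounded degree on which **B** gives at least $(1-\varepsilon)\binom n2$ and **P1** gives $O(n\log n)$.

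**Keywords:** network interdiction, critical nodes, constraint aggregation, linear programming relaxation, random walks

## 1. Introduction

This paper examines the linear relaxations of compact formulations for critical node detection. Let $G=(V,E)$ be a connected undirected graph with nodes $1,\dots,n$, with $m$ edges and with maximum degree at most $\Delta$. Given an integer budget $1\le k\le n$, we delete at most $k$ nodes and minimize the number $F_1$ of node pairs that are still connected.

Let $x_i$ indicate the deletion of node $i$, and let $u_{ij}=u_{ji}$ indicate that $i$ and $j$ remain connected. The path formulation (Di Summa et al., 2011) minimizes $\sum_{i<j}u_{ij}$ subject to the budget, to $u\ge0$, and to

$$u_{ij}\ \ge\ 1-\sum_{v\in P}x_v\qquad\text{for every } i\text{–}j \text{ path } P. \tag{1.1}$$

Arulselvan et al. (2009) formulated the problem with $O(n^3)$ constraints, and Dinh and Thai (2011) with $O(nm)$. Veremyev et al. (2014a) reached $O(n^2)$ by averaging all constraints of a pair. We denote their formulation by **B**.

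Pavlikov (2018) observed that only certain *essential* neighbors of a node matter for a given pair. He obtained an averaged formulation **P1** and a disaggregated formulation **P2**, and proved that **P2** has the same linear programming bound as (1.1). He also stated, without a proof, that **P1** is at least as strong as **B**.

Later work on formulations has studied valid inequalities and facets (Andres et al., 2026) and distance-based variants (Salemi and Buchanan, 2022). We know of no worst-case analysis of the averaged constraints. We therefore ask: *how much connectivity can an averaged formulation ever certify, and what does the filtering of neighbors contribute?*

Table 1 answers the first part. The upper bounds in it hold for every network and every numbering of its nodes. Each lower bound is attained by a specific numbered network.

| Formulation | Constraints | Largest possible value of the relaxation |
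|---|---|---|
| **B** | $O(n^2)$ | $\Theta(nT)$ |
| **P1** | $O(n^2)$ | $\Theta(n\min\{n,T^2\})$ |
| **P2** | $O(nm)$ | $\Theta(n)\cdot\min\{n,2^{\Theta(T)}\}$ |

*Table 1: Maxima over connected numbered networks with at most $n$ nodes and degrees at most a fixed $\Delta\ge33$. Here $T=n/k$, and $1\le k\le cn$ for an absolute constant $c>0$.*

For comparison, the integer optimum is $O(nT)$ on trees and $O(nT^2)$ on planar graphs, the latter by Lipton and Tarjan (1980). Thus, for bounded degree and up to constants, **B** never certifies more connectivity than a tree can have. Likewise, **P1** never certifies more than a planar graph can have.

The answer to the second part is that filtering can either help or harm. It creates one-way moves in a random walk that underlies the relaxation. These moves account for the second factor $T$ in Table 1. They can also make **P1** weaker than **B** by a factor $\Omega(n/\log n)$, which for fixed $k$ and $\Delta$ is within a logarithm of the worst possible. This does not affect the validity of **P1** as an integer program or Pavlikov's result on **P2**.

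The walk we use is the model of Coppersmith et al. (1993), in which a scheduler decides which of two tokens moves next. Proposition 3.1 follows their idea of using a symmetric potential to neutralize the scheduler. The collision count in Proposition 3.2 is in the spirit of the routing bound of Borodin and Hopcroft (1985).

Section 2 recalls the formulations and introduces the walk. Section 3 proves the results. Section 4 transfers some of them to the size of the largest component, and Section 5 concludes.

## 2. Aggregated Problem Formulations

Write $N(i)$ for the set of neighbors of $i$, and put $N[i]=N(i)\cup\{i\}$ and $d(i)=|N(i)|$. For nonadjacent $i$ and $j$, let $C_i(j)$ be the component of $G-N[i]$ that contains $j$. Pavlikov's essential neighborhood is

$$N(i,j)=\{v\in N(i): v \text{ has a neighbor in } C_i(j)\}. \tag{2.1}$$

This is the minimal separator close to $i$ in the sense of Kloks and Kratsch (1998). Fast computation of the components $C_i(j)$ is treated by Nogler et al. (2026).

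In an *aggregated relaxation*, one node of each nonadjacent pair is designated as its *mover*. If the mover is $i$, a probability distribution $p_{ij}$ on $N(i)$ is specified. The relaxation minimizes $\sum_{i<j}u_{ij}$ subject to

$$u_{ij}\ge 1-x_i-x_j,\qquad ij\in E, \tag{2.2}$$

$$u_{ij}\ge \sum_{v\in N(i)}p_{ij}(v)\,u_{vj}-x_i,\qquad ij\notin E \text{ with mover } i, \tag{2.3}$$

$$\sum_{i\in V}x_i\le k,\qquad 0\le x\le 1,\qquad 0\le u\le 1. \tag{2.4}$$

The three relaxations of interest are as follows.

- **B**: the mover is the node with the smaller number, and $p_{ij}$ is uniform on $N(i)$.
- **P1**: the mover is the node with the smaller essential neighborhood, with ties going to the smaller number, and $p_{ij}$ is uniform on $N(i,j)$.
- **P2**: the mover is as in **P1**, and (2.3) is replaced by $u_{ij}\ge u_{vj}-x_i$ for all $v\in N(i,j)$.

Their optimal values are denoted by $z_{\mathbf B}$, $z_{\mathbf{P1}}$ and $z_{\mathbf{P2}}$.

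Pavlikov first eliminates the nodes of degree one. Our examples have no such nodes. Our upper bounds apply to the graph left after the elimination, at the price of a factor $(\Delta+1)^2$ and an additive $O(\Delta n)$ in the objective.

Constraint (2.3) describes a walk. Place two tokens on $i$ and $j$. While they are nonadjacent, the token on the mover steps to a neighbor drawn from the distribution of the current pair. The tokens *meet* when they are adjacent. The *cost* of a run is the sum of $x_v$ over all placements of a token on a node $v$, including the two initial placements.

**Lemma 2.1.** *Consider any aggregated relaxation.*

*(a) If $(x,u)$ is feasible, then for every rule that stops the walk from $\{i,j\}$ no later than the meeting,*

$$u_{ij}\ \ge\ \Pr(\text{the tokens meet})-\mathbb E(\text{cost}).$$

*(b) Let $x\in[0,1]^V$ satisfy the budget. Let $U\ge0$ be symmetric, with $U_{ij}\ge1$ on edges. Suppose that every pair with mover $i$ and $U_{ij}<1$ satisfies*

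$$(1-x_i)\sum_v p_{ij}(v)\,U_{vj}\le U_{ij}.$$

*Then $(x,\min\{1,U\})$ is feasible.*

**Proof.** (a) Iterating (2.3) shows that $u_{ij}$ is at least the expected value of $u$ at the final pair, minus the expected cost of the placements that the tokens have left. At the final pair, apply (2.2) if the tokens have met, and $u\ge0$ otherwise. This proves the claim for bounded stopping rules. The general case follows by monotone convergence.

(b) Put $u=\min\{1,U\}$ and $\bar u=\sum_v p_{ij}(v)u_{vj}$. Since $\bar u\le1$, we have $\bar u-x_i\le(1-x_i)\bar u\le u_{ij}$. ∎

We use two standard facts about simple random walk (Levin and Peres, 2017, Chapters 9 and 10).

- **(F1)** Let the walk start at $i$ and stop at a sink. Its expected number of placements on any other node $v$ is $d(v)\varphi(i,v)$, where $\varphi(i,v)$ is the potential at $v$ under a unit current from $i$ to the grounded sink. The function $\varphi$ is symmetric, and $\varphi(i,v)$ is at most the effective resistance between $i$ and the sink.
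- **(F2)** On the torus $\mathbb Z_q^3$, all expected hitting times are at most $\kappa q^3$, for an absolute constant $\kappa$.

## 3. Main Results

### 3.1. Upper Bounds on the Relaxations

The walk of **B** is reversible. This limits the relaxation regardless of how the movers are chosen.

**Proposition 3.1.** *For every connected graph of maximum degree at most $\Delta$ and every choice of movers, $z_{\mathbf B}\le \Delta^2n^2/(2k)$.*

**Proof.** Let $Q$ be the transition matrix of simple random walk and $D$ the diagonal matrix of degrees. Put $x_i=k/n$ for all $i$, $\theta=1-k/n$, and

$$U=\Delta^2\sum_{t\ge1}\theta^{t-1}Q^tD^{-1}.$$

Each matrix $Q^tD^{-1}$ is symmetric, so $U$ is symmetric. On an edge, $U_{ij}\ge\Delta^2/(d(i)d(j))\ge1$. Moreover, $\theta QU\le U$ entrywise. By symmetry, this is the condition of Lemma 2.1(b) for either mover. Every row of $U$ sums to at most $\Delta^2n/k$, and the claim follows. ∎

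The walk of **P1** need not be reversible. In addition, a token receives information about the other token whenever a closed neighborhood separates the graph. The next bound allows for both effects, and it also covers nonuniform weights.

**Proposition 3.2.** *Let $G$ be connected with maximum degree at most $\Delta$. Consider an aggregated relaxation with any choice of movers, in which $p_{ij}$ depends on $j$ only through $C_i(j)$. Its value is at most*

$$(\Delta+2)^6\,\frac{mn^2}{k^2}.$$

*In particular, this bound holds for $z_{\mathbf{P1}}$.*

**Proof.** Put $K=(\Delta+2)n/k$. Call a node set *large* if it has more than $K$ nodes, and *small* otherwise.

For given $x$, let a token be killed with probability $x_v$ each time it is placed on $v$. Let $u_{ij}$ be the probability that the tokens meet and both are alive. On an edge, $u_{ij}=(1-x_i)(1-x_j)$. For a pair with mover $i$, we have $u_{ij}=(1-x_i)\sum_vp_{ij}(v)u_{vj}$. Hence (2.2) and (2.3) hold. It remains to choose $x$ and to bound the sum of the $u_{ij}$.

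**1. Removing separators.** Start with $Z=\emptyset$. Whenever a component $H$ of $G-Z$ contains a node $v$ such that $H-N[v]$ has two large components, add $N[v]\cap H$ to $Z$. Each step increases the number of large components of $G-Z$. There are therefore at most $n/K$ steps, and finally $|Z|\le(\Delta+1)n/K$.

Now let $v$ lie in a component $H$ of $G-Z$. If $H-N[v]$ has a large component, it is unique. The *default* distribution at $v$ is then the one used when the other token lies in that component. If there is no large component, choose the default arbitrarily. The *default walk* is the walk of a single token that always uses these distributions.

**2. Choosing $x$.** Start one default walk from each node. Let $\mu_x(v)$ be the expected number of these walks that are placed on $v$ without having been killed earlier. This is a series of polynomials in $x$, indexed by the trajectories that end at their first placement on $v$. It is dominated on $[0,1]^V$ by its value at $x=0$, so it is continuous.

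By Brouwer's theorem, there is an $x\in[0,1]^V$ with

$$x_v=1\quad(v\in Z),\qquad x_v=1-\frac{K}{\max\{K,\mu_x(v)\}}\quad(v\notin Z).$$

The expected number of walks that survive their first placement on $v$ is then

$$(1-x_v)\mu_x(v)\le K. \tag{3.1}$$

Each walk is killed at most once, so $\sum_vx_v\mu_x(v)\le n$. Outside $Z$, $x_v>0$ implies $\mu_x(v)>K$. Thus $\sum_vx_v\le|Z|+n/K\le k$, and $x$ satisfies the budget.

**3. Walks aimed at a fixed node.** The walk *aimed at $w$* moves as if the other token stood on $w$, and ends when it enters $N[w]$. Let $h(i,w)$ be the probability that this walk, started at $i$, ends alive. We claim that

$$\sum_{i\in V}h(i,w)\le(\Delta+1)^2K\qquad\text{for every } w\notin Z. \tag{3.2}$$

Let $H$ be the component of $G-Z$ that contains $w$. A walk that ends alive stays in $H$. Say that $v\in H$ *guards* $w$ if $w$ lies in a small component of $H-N[v]$, and call that component a *pocket*. At a node of $H\setminus N[w]$ that does not guard $w$, the aimed walk uses the default distribution.

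Let $R$ be a pocket containing $w$ of maximum size, or $R=\{w\}$ if there is none. Let $\partial R$ be the set of neighbors of $R$ in $H\setminus R$. This set lies in the neighborhood of a single node, so $|\partial R|\le\Delta$. Let $\Gamma$ consist of $\partial R$ and its neighbors in $H$. Then $|\Gamma|\le\Delta(\Delta+1)$.

Every node $v\in H\setminus R$ that lies in $N[w]$ or guards $w$ belongs to $\Gamma$. For $v\in N[w]$ this is immediate. Suppose that $v$ guards $w$, with pocket $R'$. All neighbors of $R'$ in $H\setminus R'$ are adjacent to $v$, and there is at least one because $H$ is connected. There are two cases.

- If $R\subseteq R'$, then $R=R'$ by maximality, so $v$ is adjacent to a node of $\partial R$.
- Otherwise, the connected set $R$ contains both $w\in R'$ and a node outside $R'$. It therefore contains a neighbor of $R'$ outside $R'$, and so $v\in\partial R$.

Consider an aimed walk that starts outside $R$ and ends alive. It can enter $R$ only through $\partial R$. Hence it visits $\Gamma$, and up to its first visit it makes only default moves. By (3.1),

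$$\sum_ih(i,w)\le|R|+|\Gamma|K\le(\Delta+1)^2K,$$

which is (3.2).

**4. Counting collisions.** Draw the randomness of each token in advance, independently for the two tokens. A token receives a neighbor for every step number, every node $v$ and every component of $G-N[v]$. It also receives a killing decision for every step number and node. These choices define its actual trajectory and all of its aimed walks at once.

Suppose that the tokens start on $i\neq j$ and meet alive. Consider the first moment at which a node visited by one token is adjacent to a node visited by the other. Say that the first token has just been placed on $v$; the other case is symmetric. Let $w$ be the earliest node of the second token that is adjacent to $v$.

For each earlier node $v'$ of the first token, the nodes visited so far by the second token form a connected set that avoids $N[v']$. They all lie in $C_{v'}(w)$. The first token has therefore followed its walk aimed at $w$.

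For each node $w'$ that the second token visited before first reaching $w$, the nodes of the first token, including $v$, avoid $N[w']$. Up to $w$, the second token has therefore followed its walk aimed at $v$.

Both aimed walks end alive, and $v,w\notin Z$. By independence,

$$u_{ij}\le\sum_{(v,w):\ vw\in E,\ v,w\notin Z}h(i,w)\,h(j,v).$$

Summing over ordered pairs $(i,j)$ and using (3.2) gives $2\sum_{i<j}u_{ij}\le2m(\Delta+1)^4K^2$. This proves the proposition. ∎

### 3.2. Networks That Attain the Bounds

In this subsection, $c>0$ is a sufficiently small absolute constant and $1\le k\le cn$. Every network constructed is connected, has at most $n$ nodes and has minimum degree at least two.

**Proposition 3.3.** *There is a numbered network of maximum degree $3$ with $z_{\mathbf B}=\Omega(n^2/k)$.*

**Proof.** Take the largest complete binary tree with $n'\le n$ nodes, and join each pair of sibling leaves by an edge. Give deeper nodes smaller numbers. Let $s$ be the largest size of a full subtree with $s\le n'/(72k)$. Then $s\ge3$ and $s\ge n'/(216k)$. There are at least $n'/(2s)$ disjoint subtrees of this size.

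Start both tokens in one such subtree, with root $r$. A token on $r$ does not move, so the tokens stay in the subtree and meet almost surely. Each token follows an initial segment of a simple random walk stopped at $r$.

For nodes $i$ and $v\ne r$ of the subtree, the potential $\varphi(i,v)$ in (F1) is at most the number of their common ancestors in the subtree. Here a node counts as its own ancestor. Summed over $i$, these numbers give the total size of the subtrees rooted at the ancestors of $v$, which is at most $2s$.

Each starting node belongs to fewer than $s$ pairs, and degrees are at most $3$. Over all starting pairs, $v$ thus receives at most $6s^2$ placements in expectation. The same bound holds for $v=r$. Lemma 2.1(a) yields

$$z_{\mathbf B}\ge\frac{n'}{2s}\binom s2-6ks^2\ge\frac{n's}{6}-6ks^2\ge\frac{n's}{12}.\qquad∎$$

For **P1** we need a gadget in which filtering creates a drift. A *ratchet* consists of consecutive layers, and layer $\ell$ has two nonadjacent *rail nodes* $a_\ell$ and $b_\ell$. The *link* from layer $\ell$ to layer $\ell+1$ consists of

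- the edges $a_\ell a_{\ell+1}$, $b_\ell b_{\ell+1}$ and $b_\ell a_{\ell+1}$, and
- twelve further nodes, called *pawls*, each adjacent to exactly $a_\ell$, $b_\ell$ and $a_{\ell+1}$.

All neighbors of such a pawl lie in $N[a_{\ell+1}]$. By (2.1), **the pawl is never essential for $a_{\ell+1}$**. In **P1**, a token can use a pawl to advance by one layer, but never to go back.

**Proposition 3.4.** *There is a numbered network of maximum degree $33$ with $z_{\mathbf{P1}}=\Omega(\min\{n^2,n^3/k^2\})$.*

**Proof.** Let $q\ge3$, $W=q^3$ and $M\ge100W$. For each $y\in\mathbb Z_q^3$, take a cyclic ratchet with layers $1,\dots,M$. Join every rail node to its copies in the six neighboring ratchets. The network has $14MW$ nodes and maximum degree $33$. Number the rail nodes by increasing layer, with $a$-nodes before $b$-nodes within a layer. The remaining choices in the numbering are arbitrary.

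**1. The walk.** If $v$ is a rail node, then $G-N[v]$ is connected. Indeed, each ratchet other than that of $v$ loses at most one node and stays connected, and these ratchets are connected to one another. Every remaining rail node in the ratchet of $v$ has a remaining copy in a neighboring ratchet. Every remaining pawl has a remaining neighbor.

Hence $v$ has exactly $21$ essential neighbors, whatever the position of the other token. They are three rail nodes of its own ratchet, six copies of $v$, and the twelve pawls of the link leaving its layer. In the same way, all three neighbors of a pawl are essential when the other token is on a nonadjacent rail node.

Start with both tokens on rail nodes. The token with the smaller number moves. If it enters a pawl without meeting the other token, it moves again, because $3<21$. Call this one *round*.

In a round, the layer of the moving token changes by at most one. Its expected change is $(1+4-2)/21=1/7$ from an $a$-node and $(2+4-1)/21>1/7$ from a $b$-node. For the analysis, let the rounds continue by the same rule after a meeting, with ties broken arbitrarily.

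Let $\mathcal P$ be the set of ordered pairs $(i,j)$ of rail nodes such that $i$ has its layer in $[M/4,3M/4]$ and the two layers differ by at most $W$. We include the pairs with $i=j$ and put $u_{ii}=1$. Then $|\mathcal P|\ge2MW^3$. We stop after $\tau=15W$ rounds, so that no token reaches layer $1$ or layer $M$.

**2. The probability of meeting.** Let $D_t$ be the absolute difference of the layers after $t$ rounds, and let $Y_t$ be the difference of the torus coordinates. If $D_t\ge1$, the token in the lower layer moves, so the expected increment of $D_t$ is at most $-1/7$. If $D_t=0$, the increment is at most $1$. Since $D_0\le W$ and $D_\tau\ge0$,

$$\mathbb E\,\#\{t<\tau:D_t=0\}\ge(\tau-7W)/8=W. \tag{3.3}$$

In each round, with probability $6/21$, $Y_t$ changes by a uniformly random unit vector and the positions within the ratchets stay fixed. Otherwise $Y_t$ stays fixed, and the earlier of the two positions within the ratchets moves. Torus coordinates affect the choice of mover only when these two positions are equal. So the law of $(D_t,Y_t-Y_0)$ does not depend on $Y_0$.

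For a uniform starting pair in $\mathcal P$, the vector $Y_0$ is uniform and independent of the positions within the ratchets. Thus (3.3) gives

$$\mathbb E\,\#\{t<\tau:D_t=0,\ Y_t=0\}\ge1.$$

The process $Y_t$ is a lazy simple random walk on $\mathbb Z_q^3$. Its eigenvalues $\lambda_\xi$ are nonnegative and satisfy $1-\lambda_\xi=\Omega(|\xi|^2/q^2)$, where the coordinates of $\xi$ are taken in $(-q/2,q/2]$. From any start, the expected number of visits to $0$ in $\tau$ rounds is therefore at most

$$\frac\tau W+\frac1W\sum_{\xi\neq0}\frac1{1-\lambda_\xi}\le\gamma$$

for an absolute constant $\gamma$. By the strong Markov property, a time $t<\tau$ with $D_t=0$ and $Y_t=0$ occurs with probability at least $1/\gamma$.

At such a time, the tokens either coincide or occupy $a_\ell$ and $b_\ell$ of one ratchet. In the first case they have already met, or they started on the same node. In the second case, the next move enters a pawl adjacent to both with probability $12/21$. The tokens thus meet with probability at least $1/(2\gamma)$.

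**3. The cost.** Each token follows at most $2\tau$ steps of a single-token walk that is invariant under the translations in $\mathbb Z_M\times\mathbb Z_q^3$. This group acts freely on the nodes and has two orbits of rail nodes. Hence, for any node $v$ and any step number, the probability of being on $v$, summed over all starting rail nodes, is at most $2$.

A rail node occurs in at most $6W^2$ pairs of $\mathcal P$ in each coordinate. Over all of $\mathcal P$, the expected number of placements on $v$ is therefore at most $24W^2(2\tau+1)\le750W^3$. Lemma 2.1(a) gives

$$2z_{\mathbf{P1}}+14MW\ \ge\ \frac{MW^3}{\gamma}-750\,kW^3 .$$

Choose $q$ maximal subject to $14W\max\{100W,\lceil1500\gamma k\rceil\}\le n$, and put $M=\lfloor n/(14W)\rfloor$. Then $W=\Theta(\min\{\sqrt n,n/k\})$. For small $c$, the number $W$ exceeds any prescribed constant. We conclude that $z_{\mathbf{P1}}=\Omega(MW^3)=\Omega(nW^2)$. ∎

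For $k=\lceil\sqrt n\,\rceil$, this network has $z_{\mathbf{P1}}=\Omega(n^2)$, whereas $z_{\mathbf B}=O(n^{3/2})$ by Proposition 3.1. The last row of Table 1 follows from a routine argument, which we include for comparison.

**Proposition 3.5.** *Every connected graph of maximum degree at most $\Delta$, where $\Delta\ge2$, has $z_{\mathbf{P2}}\le n\min\{n,\Delta^{n/k}\}$. Some network of maximum degree at most $4$ has $z_{\mathbf{P2}}=\Omega(n\min\{n,2^{n/(12k)}\})$.*

**Proof.** By Pavlikov (2018, Proposition 3.1), we may work with (1.1). For $x_i=k/n$, only pairs at distance less than $n/k$ need a positive $u_{ij}$. This gives the upper bound.

For the lower bound, let $r$ be maximal with $r\le n/(12k)$ and $s=r2^r\le n$. The cube-connected cycles graph of Preparata and Vuillemin (1981) on $s$ nodes is cubic and vertex-transitive, and its shortest paths have at most $3r$ nodes. Join $\lfloor n/s\rfloor$ copies in a chain by disjoint edges.

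A uniform shortest path between a uniform pair of nodes of one copy contains any given node of that copy with probability at most $3r/s$. Averaging (1.1) gives

$$z_{\mathbf{P2}}\ge\binom s2\left(\left\lfloor \frac ns\right\rfloor-\frac{3rk}{s}\right)\ge\frac{n(s-1)}8 .$$

By maximality of $r$, we have $s\ge\min\{n/3,\,2^{\lfloor n/(12k)\rfloor}\}$. ∎

### 3.3. Filtering Can Destroy the Bound

Two ratchets that point toward each other form a trap for the walk of **P1**. The walk of **B** is hardly affected by it.

**Proposition 3.6.** *Fix $k\ge1$ and $\varepsilon>0$. There is an infinite family of connected networks, with degrees between $2$ and a constant $\Delta(k,\varepsilon)$, such that*

1. *$z_{\mathbf{P1}}=O(n\log n)$ for every numbering;*
2. *$z_{\mathbf B}\ge(1-\varepsilon)\binom n2$ for every numbering in order of nondecreasing degree.*

**Proof.** Let $s$ be a large constant divisible by $4$, let $q\ge5$, and put $L=\lceil\log_2(sq^3)\rceil$. The *core* has nodes $(y,\alpha)$ with $y\in\mathbb Z_q^3$ and $1\le\alpha\le s$. Two core nodes $(y,\alpha)$ and $(y',\alpha')$ are adjacent if $y$ and $y'$ are torus neighbors and $\alpha\ne\alpha'$. We call $y$ the *site*.

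Split the core nodes of each site into groups of four, and attach a *well* to each group. A well consists of two ratchets with layers $0,\dots,L$ that share layer $L$. Their four nodes in layer $0$ are the nodes of the group. Each of the two rails thus runs from the core down to layer $L$ and back up to the core. The nodes of a well belong to the site of its group.

We have $n=\Theta(q^3L)$ and $L=O(\log n)$. Core nodes have degree $6(s-1)+13$ or $6(s-1)+14=:\Delta$. All other nodes have degree between $2$ and $28$.

**1. The relaxation P1.** Let $\rho(i,j)$ be the torus distance between the sites of $i$ and $j$. Suppose that $\rho(v,j)\ge2$.

Every core node outside $N[v]$ then lies in $C_v(j)$. If $v$ is not in the core, this holds because $N[v]$ meets only one site. If $v=(y,\alpha)$, the sites at distance at least two from $y$ are untouched and connected. For a unit vector $e$, the node $(y+e,\alpha)$ is adjacent to them and to all the other core nodes of site $y$.

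For $\ell<L$, this has three consequences.

- The pawls of the link leaving layer $\ell$ are essential for $a_\ell$. Their neighbor $b_\ell$ reaches the core along the $b$-rail through layer $L$, avoiding $N[a_\ell]$.
- They are also essential for $b_\ell$. Their neighbor $a_\ell$ reaches $a_0$ along the $a$-rail, avoiding $N[b_\ell]$.
- The node $a_{\ell+1}$ is essential for each of these pawls, since the $a$-rail continues from it to the core at the other end of the well.

Define $g=2^{-\ell}$ on the rail nodes of layer $\ell$, and $g=\frac56\,2^{-\ell}$ on the pawls of the link leaving layer $\ell$. In particular, $g=1$ on the core. Let $\bar g(v)$ be the average of $g$ over $N(v,j)$.

- At a pawl, $N(v,j)$ contains $a_{\ell+1}$ and at most two nodes of layer $\ell$. Hence $\bar g(v)\le g(v)$.
- At a rail node with $1\le\ell<L$, twelve essential pawls each lie below $g(v)$ by $2^{-\ell}/6$. The only essential neighbors above $g(v)$ are at most two rail nodes of layer $\ell-1$, each higher by $2^{-\ell}$. Hence $\bar g(v)\le g(v)$.
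- At a core node, no neighbor has a larger value, so $\bar g(v)\le1-2/\Delta$.
- In layer $L$, we have $\bar g(v)\le g(v)+2^{-L}$.

Put $x_v=2^{-L}$ in layer $L$ and $x_v=0$ elsewhere. Then $\sum_vx_v\le1/2$. With $f=1+g$ and $\theta=1-1/\Delta$, define

$$U_{ij}=\theta^{\rho(i,j)-1}f(i)f(j).$$

If $\rho(i,j)\le1$, then $U_{ij}\ge1$, and this covers all edges. For $\rho(i,j)\ge2$, we check Lemma 2.1(b) for an arbitrary mover $i$.

If $i$ is not in the core, the move preserves the site, and $(1-x_i)(1+\bar g(i))\le f(i)$. If $i$ is in the core, $\rho$ decreases by at most one, and $1+\bar g(i)\le\theta f(i)$. The condition holds in both cases.

Each site has $O(L)$ nodes, and $O(r^2+1)$ sites lie at distance $r$ from a given one. Every row of $U$ therefore sums to $O(L)$, which proves the first claim.

**2. The relaxation B.** It suffices to prove the bound with $3\varepsilon$ in place of $\varepsilon$. In the given numbering, the core nodes come last. Choose the two starting nodes independently and uniformly. If their sites are equal or adjacent, which has probability $7/q^3$, we use only $u\ge0$, with $u_{ii}=0$.

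Call a move along a core edge a *hop*. Every hop goes to a uniformly random neighboring site. Observed at the hops, the difference of the two sites is thus a simple random walk on $\mathbb Z_q^3$, whichever token moves. Stop when the sites become adjacent, or after $\tau=\lceil\kappa q^3/\varepsilon\rceil$ hops. By (F2) and Markov's inequality, the sites fail to become adjacent in time with probability at most $\varepsilon$.

During a hop, the waiting token has the larger number, so it is in the core. Given the direction of the hop, the new index $\alpha$ is uniform on $s-1$ values. When the sites become adjacent, the tokens therefore meet with probability at least $1-1/(s-1)$.

To bound the cost, fix a node $v$. Each token follows an initial segment of a simple random walk on $G$. Divide that walk into *stays* between hops. A stay is confined to one well, including its group, and its site is uniformly distributed.

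A stay that follows a hop begins in the group of $v$ with probability at most $4/((s-1)q^3)$. Regard the next hop as a sink. The resistance from a core node to this sink is at most $1/(6(s-1))$. By (F1), such a stay has at most $\Delta/(6(s-1))\le2$ placements on $v$ in expectation.

The first stay begins in the well of $v$ with probability $4/(sq^3)$, at resistance at most $L+2$ from the sink. Altogether, one token is placed on $v$ at most

$$\frac{8\tau}{(s-1)q^3}+O\!\left(\frac L{q^3}\right)$$

times in expectation. Lemma 2.1(a) now gives, for every feasible solution,

$$\frac1{n^2}\sum_{i\neq j}u_{ij}\ \ge\ 1-\varepsilon-\frac{1+16k(\kappa/\varepsilon+1)}{s-1}-O\!\left(\frac{kL}{q^3}\right).$$

Taking first $s$ and then $q$ sufficiently large makes the right-hand side at least $1-3\varepsilon$. ∎

Part 2 also applies, under any numbering, when the mover is the node of smaller degree, as in Pavlikov's intermediate formulation (2.13). The loss is therefore caused by the filtering and not by the choice of movers. Finally, (2.2) alone gives $z_{\mathbf{P1}}\ge m-k\Delta$. For fixed $k$ and $\Delta$, the ratio $z_{\mathbf B}/z_{\mathbf{P1}}$ is thus always $O(n)$.

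## 4. Other Connectivity Measures

The size $F_2$ of the largest remaining component is modeled by minimizing $\sigma$ subject to

$$\sigma\ge\sum_{j\ne i}u_{ij}+1-x_i,\qquad i\in V, \tag{4.1}$$

together with the connectivity constraints (Veremyev et al., 2014b; Pavlikov, 2018). Every feasible point has $\sigma\ge\frac2n\sum_{i<j}u_{ij}$. Moreover, the solutions built in Propositions 3.1 and 3.6 have a uniform bound on all row sums. We obtain the following.

**Corollary 4.1.** *For the objective $F_2$:*

1. *the value of **B** is at most $1+\Delta^2n/k$ on every connected graph;*
2. *on the numbered networks of Proposition 3.4, the value of **P1** is $\Omega(\min\{n,n^2/k^2\})$;*
3. *on the networks of Proposition 3.6, numbered by nondecreasing degree, the value of **B** is at least $(1-\varepsilon)(n-1)$ and the value of **P1** is $O(\log n)$.*

The proof of Proposition 3.2 controls only the average row sum. We do not claim its analogue for $F_2$.

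## 5. Conclusion

We have determined, up to constant factors, the largest bounds that the two known averaged formulations can deliver on networks of bounded degree. The benchmark is limited to order $n^2/k$. Filtering raises the limit to order $\min\{n^2,n^3/k^2\}$, and no reweighting that depends only on $i$ and $C_i(j)$ raises it further. For a budget that is a small multiple of $n/\log n$, the path formulation can still certify $\Omega(n^2)$ connected pairs. At that budget, **B** gives $O(n\log n)$ and **P1** gives $O(n\log^2n)$.

Neither averaged formulation dominates the other. The networks that show this are constructed for the purpose, so they are compatible with the gains that Pavlikov reports on real networks.

The limits come from the choice of weights and not from the number of constraints. By linear programming duality, averaging the constraints of each pair of **P2** with optimal dual multipliers preserves its value. Those weights depend on the budget and require the solution of the stronger relaxation. It remains open whether comparably good weights can be found much more cheaply.

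## 6. References

Andres, B., Di Gregorio, S., Irmai, J., Naumann, L. F., Zhao, S., 2026. The canonical facets of multi-separator polytopes. arXiv:2608.16861.

Arulselvan, A., Commander, C. W., Elefteriadou, L., Pardalos, P. M., 2009. Detecting critical nodes in sparse graphs. Computers & Operations Research 36, 2193–2200.

Borodin, A., Hopcroft, J. E., 1985. Routing, merging, and sorting on parallel models of computation. Journal of Computer and System Sciences 30, 130–145.

Coppersmith, D., Tetali, P., Winkler, P., 1993. Collisions among random walks on a graph. SIAM Journal on Discrete Mathematics 6, 363–374.

Di Summa, M., Grosso, A., Locatelli, M., 2011. Complexity of the critical node problem over trees. Computers & Operations Research 38, 1766–1774.

Dinh, T. N., Thai, M. T., 2011. Precise structural vulnerability assessment via mathematical programming. In: Proceedings of IEEE MILCOM 2011.

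Kloks, T., Kratsch, D., 1998. Listing all minimal separators of a graph. SIAM Journal on Computing 27, 605–613.

Levin, D. A., Peres, Y., 2017. Markov Chains and Mixing Times, 2nd edition. American Mathematical Society.

Lipton, R. J., Tarjan, R. E., 1980. Applications of a planar separator theorem. SIAM Journal on Computing 9, 615–627.

Nogler, J., Totschnig, A., Vassilevska Williams, V., 2026. Asteroidal triples and friends in (likely necessary) matrix multiplication time. arXiv:2610.22133.

Pavlikov, K., 2018. Improved formulations for minimum connectivity interdiction problems. Computers & Operations Research, doi:10.1016/j.cor.2018.04.012.

Preparata, F. P., Vuillemin, J., 1981. The cube-connected cycles: a versatile network for parallel computation. Communications of the ACM 24, 300–309.

Salemi, H., Buchanan, A., 2022. Solving the distance-based critical node problem. INFORMS Journal on Computing 34, 1309–1326.

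Veremyev, A., Boginski, V., Pasiliao, E. L., 2014a. Exact identification of critical nodes in sparse networks via new compact formulations. Optimization Letters 8, 1245–1259.

Veremyev, A., Prokopyev, O. A., Pasiliao, E. L., 2014b. An integer programming framework for critical elements detection in graphs. Journal of Combinatorial Optimization 28, 233–273.
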